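# Necessary and Sufficient Conditions for the S-Lemma for Sparse Polynomials with Even Newton Vertices

Claude

*Autonomous unpublished manuscript*

**Abstract**

The S-lemma certifies an implication between two quadratic inequalities by a constant multiplier, but it fails for general polynomials of higher degree. We determine exactly which sets of monomials admit such a lemma, in any degree and for any number $m$ of strictly feasible constraints, assuming that the vertices of the Newton polytope are even. On the nonnegative orthant this assumption is not needed. For $m\ge2$, the lemma holds if and only if a finite polyhedral condition, derived from the arithmetic–geometric mean inequality, is satisfied. For $m=1$, the same condition applies after cross terms of embedded quadratic forms are deleted. In all these cases the cone of nonnegative polynomials is semidefinite representable. If the monomials also include $1$ and a power of each variable, a regularized S-lemma holds for feasible systems without the Slater condition. The necessity proof combines the facial geometry of moment cones with a rigidity property of plane curves.

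**Key Words.** S-lemma, sparse polynomials, hidden convexity, circuit polynomials, regularized S-lemma, Lagrangian duality.

**AMS subject classification.** 90C26, 90C23, 14P10, 52A20.

## 1 Introduction

The S-lemma states that a quadratic function $f$ is nonnegative over a strictly feasible quadratic inequality $g(x)\le0$ exactly when $f+\lambda g$ is globally nonnegative for some $\lambda\ge0$; see [19]. The same statement can be made for any prescribed monomials. For a finite set $A\subset\mathbb Z^n_+$, let $\mathbb R[A]$ be the span of the monomials $x^a$, $a\in A$. We say that $A$ has property $(S_m)$ if

$$[g_1(x)\le0,\dots,g_m(x)\le0\Longrightarrow f(x)\ge0]\iff(\exists\lambda\in\mathbb R^m_+)(\forall x\in\mathbb R^n)\ f(x)+\sum_i\lambda_ig_i(x)\ge0\tag{1}$$

for all $f,g_1,\dots,g_m\in\mathbb R[A]$ satisfying the Slater condition, which asks that all $g_i$ be negative at some common point.

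Jeyakumar, Huy and Li [12] fixed the quadratic monomials and found the single constraints for which (1) holds for every $f$. They also showed that the regularizer $1+\|x\|^2$ can replace the Slater condition. Here we ask which *monomials* make (1) true. We answer this whenever the vertices of $\operatorname{conv}A$ have even coordinates. That assumption means precisely that $\mathbb R[A]$ has a regularizer, that is, a polynomial dominating every $|x^a|$.

We show that exactly two mechanisms produce an S-lemma. One is the arithmetic–geometric mean inequality, which works under a finite condition $(C_m)$ on $A$. The other is a quadratic form in monomials, which works only for $m=1$. The resulting classes contain nonconvex polynomials of arbitrarily high degree. For example, the support of the Motzkin polynomial has $(S_1)$, and there are supports with $(S_m)$ and arbitrarily many monomials in $2m+2$ variables.

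Earlier nonquadratic extensions give sufficient conditions. They restrict the signs of coefficients [10], couple quadratics to convex functions in separate variables [21], or use power means of quadratic forms [18]. General geometric and topological criteria appear in [6, 4], and exactness for two fixed quadratic constraints is characterized in [1]. To our knowledge, the supports satisfying (1) have not been classified. The closest analogues classify supports on which nonnegativity is certified by squares [3], or give conditions under which it is certified by the arithmetic–geometric mean inequality [8, 16]. We do not treat sign-restricted coefficients, or supports with odd vertices over all of $\mathbb R^n$.

Our sufficiency proof applies the face-dimension argument of Dubins and Pataki [7, 17] to the circuit inequalities of [20, 11, 5], in the dual form of [14]. For necessity, we first show that nondegenerate local minima are global, as in Kuiper's theory of tight immersions [15]. We represent polynomials with a singular zero by affine dependencies of $A$, as in [13]. Any departure from the first mechanism then produces a plane curve, and we prove that this curve is a conic.

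Section 2 describes $(S_m)$ through the moment cone. Section 3 establishes the two mechanisms. Section 4 proves that there are no others and gives explicit special cases. Section 5 derives the regularized S-lemma and duality.

## 2 Preliminaries

A *support* is a finite nonempty set $A\subset\mathbb Z^n_+$. A point is *even* if all its coordinates are even, and *odd* otherwise. Except in Corollary 4.1, **all vertices of $\operatorname{conv}A$ are assumed to be even**. A *face* of $A$ is its intersection with a nonempty face of $\operatorname{conv}A$. Sets are *skew* if arbitrary affine functions, prescribed separately on them, extend to one affine function. Property $(S_m)$ passes to subsets of $A$ and to smaller $m$.

We identify the polynomial $\sum c_ax^a$ with $c\in\mathbb R^A$ and with the functional $c(p)=\sum c_ap_a$. Products and exponentials of vectors are taken coordinatewise. We write $\delta_a$ for unit vectors, $\mathbf 1_S$ for indicator vectors, and $\mathbf 1=\mathbf 1_A$. The space $L\subset\mathbb R^A$ consists of the restrictions of affine functions.

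A *circuit* in $A$ consists of affinely independent even points $b_1,\dots,b_q\in A$, $q\ge2$, and a point $a\in A$ with
$$a=\sum_i\alpha_ib_i,\qquad\alpha_i>0,\qquad\sum_i\alpha_i=1.$$
We call $a$ the *center*, the $b_i$ the *outer points*, and $\sum\alpha_i\delta_{b_i}-\delta_a$ the *circuit vector*. Let $E_a$ be the set of outer points of all circuits centered at $a$. It consists of the even points other than $a$ in the smallest face containing $a$. Chains of overlapping circuits divide $A$ into *components*. A set is *connected* if the circuits contained in it link all its points.

A *parity relation* is a set of odd points whose sum is even. The *sign vectors* $(\xi^a)_{a\in A}$, $\xi\in\{\pm1\}^n$, form a group. They are exactly the $\pm1$ vectors that equal $1$ at even points and have product $1$ over each parity relation.

Define
$$X=X(A)=\overline{\{\tau(x^a)_{a\in A}:\tau\ge0,\ x\in\mathbb R^n\}},\qquad K=K(A)=\operatorname{conv}X .$$
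By the orbit decomposition of toric varieties [9, Sections 3.1 and 4.1], the nonzero points of $X$ are obtained as follows. Take $\sigma e^u$, with $\sigma$ a sign vector and $u\in L$, keep its coordinates on one face of $A$, and set the others to zero. In particular, every circuit gives
$$|p_a|=\prod_ip_{b_i}^{\alpha_i}\qquad(p\in X).\tag{2}$$
Thus a circuit vector is nonnegative on $X$, and vanishes at $p\in X$ only if $p$ is constant on the circuit.

Let $\psi$ be the sum of the vertex monomials. Since $\psi(p)\ge|p_a|$ on $X$, the cone $K$ is closed and pointed. It spans $\mathbb R^A$, and its dual $K^*$ is the cone of nonnegative polynomials. Multiplication by $e^u$, $u\in L$, preserves $X$, $K$ and $K^*$.

A direction $w$ is *two-sided* at a point $p$ of a convex cone $K$ if $p\pm\epsilon w\in K$ for some $\epsilon>0$. These directions form the span of the smallest face containing $p$. We denote its dimension by $\dim_K(p)$.

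**Lemma 2.1** *For $m\ge1$, the following statements are equivalent:*

(i) *$A$ has $(S_m)$.*

(ii) *Every $p\in K$ with $\dim_K(p)\le m+1$ lies in $X$.*

*In this case, if $F$ is a face of $K$ and $\Theta$ is a linear map of rank at most $m+1$ on $\operatorname{span}F$, then*
$$\Theta(F)=\Theta(F\cap X).\tag{3}$$

*Proof.* [(ii) ⇒ (i)] For $p\in F$, the closed convex set $\{p'\in F:\Theta p'=\Theta p\}$ contains no line, so it has an extreme point $p'$. The map $\Theta$ is injective on the two-sided directions at $p'$. Hence $p'\in X$, which proves (3).

If the left side of (1) holds, then by (3) no point of $K$ makes $f,g_1,\dots,g_m$ all negative. Separation gives a nonzero $\mu\ge0$ with $\mu_0f+\sum\mu_ig_i\in K^*$. The Slater condition forces $\mu_0>0$.

[(i) ⇒ (ii)] Extreme rays of $K$ lie in $X$. So let the smallest face $F$ containing $p$ have dimension $k+1$, where $1\le k\le m$. Choose $g_1,\dots,g_k$ that vanish at $p$, are independent on $\operatorname{span}F$, and are negative on one extreme ray of $F$. They satisfy the Slater condition, and $p$ spans an extreme ray of $K\cap[g\le0]$.

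If $p\notin X$, then $p$ is outside the closed cone $\operatorname{conv}(X\cap[g\le0])$. Some $f$ is nonnegative on this cone and negative at $p$. Every $f+\sum\lambda_ig_i$ is then negative at $p$, contradicting (1). $\square$

## 3 Sufficient Conditions for the S-Lemma

We begin with the condition that governs the arithmetic–geometric mechanism.

A nonempty set $T\subset A$ is *saturated* if $E_a\subset T$ for every $a\in T$, and $T$ contains every odd $a\in A$ with $E_a\subset T$. A function $h:T\to\mathbb R$ is *circuit-convex* if $h(a)\le\sum\alpha_ih(b_i)$ for every circuit in $T$. A circuit is *tight* if equality holds. Let $\kappa(h)$ be the number of classes into which chains of tight circuits divide $T$, counting singletons.

**Definition 3.1** The support $A$ satisfies $(C_m)$ if, whenever $T$ is saturated and $h$ is circuit-convex on $T$ with $\kappa(h)\le m+1$,

- $T$ is a face of $A$,
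- $h$ is affine, and
- the odd points of $T$ are linearly independent modulo $2$.

This is a finite condition. For each $T$, the circuit-convex functions form a rational polyhedral cone, and $\kappa$ is constant on the relative interior of each of its faces.

Let $K_0$ be the closed pointed convex cone defined by
$$p_b\ge0\ \text{ for all even }b,\qquad|p_a|\le\prod_ip_{b_i}^{\alpha_i}\ \text{ for all circuits}.\tag{4}$$
By (2), $K\subset K_0$.

**Lemma 3.1** *For $m\ge0$, the following statements are equivalent:*

(i) *$A$ satisfies $(C_m)$.*

(ii) *Every $p\in K_0$ with $\dim_{K_0}(p)\le m+1$ lies in $X$.*

*In this case $K=K_0$, and $A$ has $(S_m)$ if $m\ge1$.*

*Proof.* For nonzero $p\in K_0$, let $T$ consist of $\operatorname{supp}p$ and all odd $a$ with $E_a\subset\operatorname{supp}p$. This set is saturated. Call a circuit *active* if its inequality in (4) is an equality with nonzero sides.

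A two-sided direction $w$ vanishes off $T$. Also, $w/p$ is constant on each active circuit, because a weighted geometric mean of positive variables is affine only along rays. Conversely, every $w$ with these two properties is two-sided. Thus $\dim_{K_0}(p)$ is the number of classes into which active circuits divide $T$.

[(i) ⇒ (ii)] Let $\dim_{K_0}(p)\le m+1$. Put $h=\log|p|$ on $T$, replacing any value $-\infty$ by a sufficiently negative number. Then $h$ is circuit-convex and $\kappa(h)\le m+1$, so $h$ is affine. No replacement can have occurred, since the replaced values could be varied while an affine function is determined by its values at even points. The other two conclusions of $(C_m)$ now give $p\in X$.

[(ii) ⇒ (i)] Given $T$ and $h$, put $p=\pm e^h$ on $T$ and $p=0$ elsewhere, with positive signs at even points and arbitrary signs at odd points. Then $p\in K_0$ and $\dim_{K_0}(p)=\kappa(h)$. Membership of all these points in $X$ gives the three conclusions.

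Finally, (ii) puts every extreme ray of $K_0$ in $X$. So $K=K_0$, and Lemma 2.1 applies. $\square$

**Example 3.1** Consider the Motzkin monomials $1,x^4y^2,x^2y^4,x^2y^2$. The saturated sets are $A$ and the nonempty sets of vertices. On $A$, a circuit-convex $h$ is either affine or has $\kappa(h)=4$. Sets of one or two vertices are faces. So $(C_1)$ and $(S_1)$ hold. The three vertices do not form a face of $A$, so $(C_2)$ fails.

In contrast, $1,x,y,x^2,xy,y^2$ violate $(C_1)$, because $x,y,xy$ form a parity relation. Since they do have $(S_1)$, a second mechanism is needed.

**Definition 3.2** A support $B$ *splits* along a 2-connected simple graph $G$ on $\{1,\dots,r\}$, $r\ge3$, if it is the disjoint union of nonempty skew sets $A_1,\dots,A_r$ and odd points
$$a_{ij}=\tfrac12(\beta_i+\beta_j)\quad(ij\in G),\qquad\text{where }\beta_i\in\operatorname{conv}A_i,$$
and every cycle of $G$ is a parity relation. The points $a_{ij}$ are the *cross terms*. A *reduction* of $A$ deletes one cross term from a component that splits.

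**Theorem 3.1** *If a finite sequence of reductions leads from $A$ to a support satisfying $(C_1)$, then $A$ has $(S_1)$.*

*Proof.* We use induction on the number of reductions. Lemma 3.1 covers the case of none.

*Step 1: Passage to one component.* The set $E_{a_{ij}}$ consists of the even points in the smallest faces of $\operatorname{conv}A_i$ and $\operatorname{conv}A_j$ containing $\beta_i$ and $\beta_j$. Since $G$ is 2-connected, a reduction does not disconnect a component. It also preserves the component's convex hull and its span modulo $2$.

In the final support, apply $(C_1)$ to one or two components, with $h$ affine on each separately. It follows that any component of $A$, and any union of two components $B_1,B_2$, is a face, and that $X(B_1\cup B_2)=X(B_1)\times X(B_2)$. Thus $K(A)$ is the product of the cones of its components. By Lemma 2.1, it suffices to prove $(S_1)$ for each component. It follows also that the parity relations in each component are generated by cycles of the splittings used.

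Let $B$ be the component changed by the first reduction, and let $B'$ be the result. By induction, $B'$ and all other components have $(S_1)$.

*Step 2: The cone of $B$.* Use the notation of Definition 3.2 for the first splitting. A cycle of a later splitting consists of distinct points $(\gamma_l+\gamma_{l+1})/2$, with distinct $\gamma_l\in\operatorname{conv}B$. Map $\operatorname{conv}B$ affinely onto a simplex, sending $A_i$ to the $i$th vertex. Points of $B$ go to vertices or to midpoints of distinct edges, so each $\gamma_l$ goes to a vertex. If $\gamma_l$ is adjacent to a cross term of the first splitting, skewness makes it one of the $\beta_i$. As the $\gamma_l$ are distinct, the cycle either lies in one $A_i$ or is a cycle of $G$.

Hence the parity relations of $B$ are generated by relations inside the $A_i$ and by cycles of $G$. Let $\varphi_i$ be the function $|x|^{\beta_i}$, written on $X(A_i)$ as a geometric mean of vertex coordinates. We obtain
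$$X(B)=\{(x_1,\dots,x_r,(\zeta_i\zeta_j)_{ij\in G}):x_i\in X(A_i),\ \zeta_i^2=\varphi_i(x_i)\}.$$

Let $\Phi_i(p)$ be the maximum of $\sum_l\varphi_i(x^l)$ over decompositions $p=\sum_lx^l$ with $x^l\in X(A_i)$. This function is concave and homogeneous, and
$$H_i=\{(p,y):p\in K(A_i),\ 0\le y\le\Phi_i(p)\}$$
is a closed pointed cone. We claim that
$$K(B)=\{(p_1,\dots,p_r,(Y_{ij})_{ij\in G}):Y\succeq0,\ (p_i,Y_{ii})\in H_i\}.\tag{5}$$

The inclusion $\subset$ is immediate. Conversely, we may increase the diagonal to $Y_{ii}=\Phi_i(p_i)$. Decomposing $Y$ and dividing each $p_i$ proportionally, we may assume $Y=\zeta\zeta^T$. Each $p_i$ is a convex combination of points with $\varphi_i=\zeta_i^2$, plus a sum of points with $\varphi_i=0$. Taking products of the convex weights proves (5). The same formulas hold for $B'$, with one edge removed from $G$.

*Step 3: A consequence of $(S_1)$ for $B'$.* We show that
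$$y_i=\Phi_i(p_i),\ \ \dim_{H_i}(p_i,y_i)\le2\quad\Longrightarrow\quad p_i\in X(A_i),\ \ \varphi_i(p_i)=y_i.\tag{6}$$
If $y_i=0$, this follows from $(S_1)$ for $A_i$. Otherwise, for each $j\ne i$ choose $(p_j,y_j)$ on an extreme ray of $H_j$ with $y_j>0$. Put $Y_{jl}=\sqrt{y_jy_l}$, obtaining $p\in K(B')$.

On a segment of $K(B')$ centered at $p$, each edge satisfies $Y_{jl}\le\sqrt{\Phi_j\Phi_l}$, with equality at $p$. Concavity forces $\Phi_j$ and $\Phi_l$ to be affine and proportional along the segment. Since the graph is connected, the segment is determined by its $i$th part. Hence $\dim_{K(B')}(p)\le2$ and $p\in X(B')$. As $\varphi_j\le\Phi_j$ for all $j$, (6) follows.

*Step 4: Conclusion.* Let $p\in K(B)$ satisfy $\dim_{K(B)}(p)\le2$. Among its representations (5) with $Y_{ii}=\Phi_i(p_i)$, choose $Y$ of least rank. Every symmetric $Y'$ with range in that of $Y$ gives a two-sided direction
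$$\big((p_iY'_{ii}/Y_{ii})_i,\ (Y'_{ij})_{ij\in G}\big),$$
where $0/0=0$. If $\operatorname{rank}Y\ge2$, these matrices form a space of dimension at least three. Some nonzero $Y'$ then vanishes on the diagonal and on the edges of $G$. Moving along it lowers the rank, a contradiction.

Thus $Y=\zeta\zeta^T$. Every two-sided direction of $H_i$ at $(p_i,\zeta_i^2)$ is determined by its first part. It extends to a two-sided direction at $p$, by scaling $Y$ and the other $p_j$. So (6) applies for every $i$, and $p\in X(B)$. $\square$

## 4 Characterizations of the S-Lemma

In this section we prove that the two mechanisms are exhaustive. We start with a lemma on plane curves.

Let $\Sigma$ be an irreducible complex projective plane curve of degree $d\ge2$. Divisors are taken on its normalization, whose points we call branches. A *relation* is an identity
$$\operatorname{div}\ell=\sum_{i=1}^q\alpha_i\operatorname{div}\ell_i$$
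among pairwise nonproportional real linear forms, with positive rational $\alpha_i$ summing to one.

**Lemma 4.1**

(a) *In a relation, the $\ell_i$ are exactly the tangents to the branches centered on the line $\ell$, and their divisors are linearly independent. Any line meeting $\Sigma$ only in points of $\ell$ is $\ell$ or one of the $\ell_i$.*

(b) *If $\Sigma$ has two different relations, then $d=2$, and every relation has $q=2$ and $\alpha_1=\alpha_2=1/2$.*

*Proof.* The lines of a relation are not all concurrent, since otherwise $\Sigma$ would satisfy a nonzero binary equation. Each $\ell_i$ meets $\Sigma$ only at $\ell\cap\ell_i$. Every point of $\Sigma$ has multiplicity less than $d$. So any line meeting $\Sigma$ at a single point, and in particular each $\ell_i$, is tangent to a branch there.

Consider a branch of multiplicity $e$ centered at $M\in\ell$. Every line through $M$ has order $e$ on it, except the tangent, which has larger order. Put $\alpha_M=\sum_{\ell_i\ni M}\alpha_i<1$. If no $\ell_i$ were the tangent, we would get $e\le e\alpha_M$. So the tangent is some $\ell_i$, and $\ell$ has order $e$.

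Suppose $\sum\lambda_i\operatorname{div}\ell_i=0$. Summing over the branches at $M$ gives $\sum_{\ell_i\ni M}\lambda_i=0$. A branch tangent to $\ell_i$ then gives $\lambda_i=0$. This proves (a), and shows that $\ell$ determines the relation.

Let $e_M$ be the multiplicity of $M$, and $e_i$ the total multiplicity of the branches tangent to $\ell_i$. Summing the relation over all branches at $M$ gives $e_M=d\alpha_M$. Summing over those tangent to $\ell_i$ gives $e_i=e_i\alpha_M+\alpha_i(d-e_M)$. Hence $\alpha_i=e_i/d$, and $\Sigma$ has the equation $\ell^d-\rho\prod\ell_i^{e_i}=0$ for some constant $\rho\neq0$.

A second relation, with $\ell'\ne\ell$, gives a proportional equation:
$$\ell^d-\rho\prod\ell_i^{e_i}=\lambda\Big(\ell'^d-\rho'\prod\ell_j'^{\,e'_j}\Big),\qquad\lambda\ne0.$$
Restrict it to a line $\ell_i$ that misses $\ell\cap\ell'$. There $\ell$ and $\ell'$ are independent real coordinates, and $\ell^d-\lambda\ell'^d$ is a multiple of a product of real linear forms. All $d$th roots of $\lambda$ are therefore real. So $d=2$, and (b) follows. $\square$

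For a support $B$, put
$$W=L^\perp\subset\mathbb R^B,\qquad Q_c(u)=c(u^2)\quad(u\in L),\qquad W_+=\{c\in W:Q_c\succeq0\}.$$
Call $c\in W$ *definite* if $Q_c(u)>0$ for all nonconstant $u\in L$. For a circuit vector, $Q_c(u)$ is the variance of $u$ over the outer points. So a sum of circuit vectors that link all points of $B$ is definite.

Call $B=T\cup R$ *rigid* if $T$ is connected, $|T|\ge2$, and one of the following holds:

- $R$ is empty;
- $R$ is a set of even points outside $T$, minimal subject to $\operatorname{conv}R\cap\operatorname{aff}T\ne\emptyset$.

In the second case there are unique convex weights $\mu_b>0$ with $\sum_{b\in R}\mu_bb\in\operatorname{aff}T$. Minimality implies that $c|_R$ is a multiple of $\mu$ for every $c\in W$.

**Lemma 4.2** *Let $B$ be rigid and have $(S_1)$. Then $W$ contains a definite element that is positive on $R$, each $e^u$ with $u\in L$ spans an extreme ray of $K$, and*
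$$W_+=\{c\in K^*:c(\mathbf 1)=0\}.\tag{7}$$

*Proof.* Let $c^T$ be the sum of the circuit vectors in $T$. If $R=\emptyset$, it is definite. Otherwise choose $c\in W$ with $c|_R=\mu$. The form $Q_c$ is positive on nonconstant $u\in L$ that are constant on $T$. By Finsler's lemma, $c+Mc^T$ is definite for large $M$.

Suppose $\mathbf 1=\sum_jx^j$ with $x^j\in X$. Applying $c^T$ shows that $x^j$ equals a constant $\tau_j\ge0$ on $T$. If $R\ne\emptyset$ and $\tau_j>0$, then $\prod_R(x^j_b)^{\mu_b}=\tau_j$. So $\sum_R\mu_bx^j_b\ge\tau_j$ for every $j$. Summing over $j$ forces equality, and each $x^j$ is constant on $B$. Thus $\mathbf 1$, and hence each $e^u$, is extreme.

The inclusion $\supset$ in (7) follows by expanding $c(e^{tu})$ in $t$. Conversely, let $c$ be definite. Then $c\ge0$ on a conic neighborhood $U$ of $\mathbf 1$ in $X$. Since $\mathbf 1$ is extreme, some $g$ is negative at $\mathbf 1$ and positive at all nonzero points of $X\setminus U$. By $(S_1)$, $c+\lambda g\in K^*$ for some $\lambda\ge0$. Evaluating at $\mathbf 1$ gives $\lambda=0$. Definite elements are dense in $W_+$, so (7) follows. $\square$

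**Proposition 4.1** *Let $B=T\cup R$ be rigid and have $(S_m)$. Then one of the following holds:*

(a) *$W_+$ is generated by circuit vectors.*

(b) *$m=1$, $B$ splits, and some element of $W_+$, supported in one component of $B$, is positive at an odd point.*

*Proof.* By Lemma 4.2, $W_+$ is a pointed cone with interior in $W$. For $c\in W_+$, put
$$N_c=\{u\in L:Q_c(u)=0\}=\{u\in L:cu\in W\}.$$
Since $W_+$ is semialgebraic, a dense part of its boundary is covered by relatively open analytic hypersurfaces $\Gamma$, on each of which $\dim N_c=k+1\ge2$ is constant.

Let $c\in\Gamma$, and let $u\in N_c$ be nonconstant. The functional $u^2$ is nonzero on $W$ and supports $W_+$ at $c$. By (7), $c(e^{tu})\ge0$ for all $t$, so $c(u^3)=0$. Hence the tangent space $\Gamma_c$ of $\Gamma$ satisfies
$$\Gamma_c=W\cap(u^2)^\perp,\qquad cu\in\Gamma_c.\tag{8}$$

**Case 1: $W_+$ is polyhedral.** Consider a facet, with span $H$, and choose $\Gamma$, $c$ and $u$ as above within it. Then $H=W\cap(u^2)^\perp$, and $u\in N_{c'}$ throughout the facet. By (8), $uH\subset H$. So multiplication by $e^{tu}$ preserves the facet $H\cap K^*$, and therefore fixes each of its finitely many extreme rays. Thus $u$ is constant on the support of each such ray.

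Now let $c$ span an extreme ray of $W_+$. Every element of $W$ supported in $\operatorname{supp}c$ lies in the span of every facet containing $c$, so it is a multiple of $c$. The polynomial $c$ is nonnegative, so its Newton vertices are even and have positive coefficients. It also has a negative coefficient. Hence $\operatorname{supp}c$ contains a circuit, and $c$ is a positive multiple of its vector. This proves (a).

**Case 2: $W_+$ is not polyhedral.** Its boundary is not contained in finitely many hyperplanes. So we can choose $\Gamma$ such that
$$c(\mathbf 1_S)\ne0\qquad\text{for all }c\in\Gamma\text{ and all }S\subset B\text{ with }\mathbf 1_S\notin L.\tag{9}$$

*Step 1: The face exposed by $c$.* Put $F_c=K\cap c^\perp$ and $\Lambda_c=(\Gamma_c+cL)^\perp\subset\mathbb R^B$. For $p\in F_c$, the function $c'\mapsto c'(p)$ on $\Gamma$ is minimized at $c$, and $v\mapsto(ce^v)(p)$ on $L$ is minimized at $0$. So $F_c\subset\Lambda_c$. Moreover $\Lambda_c\subset L+\mathbb Ru^2$ and $\Lambda_c\cap L\subset N_c$. Hence $\dim\Lambda_c\le k+2$.

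Choose locally an analytic frame $\mathbf 1,u^1(c),\dots,u^k(c)$ of $N_c$. By (8), for small $s\in\mathbb R^k$ the equation
$$\dot\gamma=\gamma\sum_js_ju^j(\gamma),\qquad\gamma(0)=c,$$
has a solution in $\Gamma$ on $[0,1]$. We have $\gamma(1)=cz(s)$, where $z(s)\in e^L$ has derivatives $u^j(c)$ at $s=0$. Since $cz(s)\in W$, the point $z(s)$ lies in $F_c$.

The cone $Z$ over these points is an analytic manifold of dimension $k+1$, with tangent space $N_c$ at $\mathbf 1$. All its points are extreme, so it contains no nonradial segment. It follows that $\dim\Lambda_c=k+2$, that $Z$ is a hypersurface in $\Lambda_c$, and that $F_c$ spans $\Lambda_c$.

Let $\ell_a$ be the restriction of the $a$th coordinate to $\Lambda_c$. Partition $B$ into *groups* of points with equal forms. As $\ell_a(\mathbf 1)=1$, different groups have nonproportional forms. Choose $c\in\Gamma$ with the greatest number of groups. Since $\Lambda_c$ varies continuously, the partition is constant near $c$.

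If $R\ne\emptyset$, then $\mathbf 1_R\notin L$, so $c|_R\ne0$ by (9). Since $cz\in W$ for $z\in Z$, the set $R$ lies in one group. Its form is, on $Z$, a product of rational powers of the forms from $T$. In particular, $T$ is never a single group.

*Step 2: The face is a cone over a conic.* Intersect $Z$ with a generic three-dimensional subspace of $\Lambda_c$ through $\mathbf 1$. Projectively, we get a nonlinear analytic plane arc, and the forms of different groups remain distinct on its plane.

Some circuit in $T$ meets several groups. By (2), the arc lies on an irreducible algebraic curve $\Sigma$ of degree at least two. Every rational element of $W$ gives a multiplicative identity among the $\ell_a$ on $\Sigma$. Therefore,
$$\text{for each branch }P\text{ of }\Sigma,\quad a\mapsto\operatorname{ord}_P\ell_a\ \text{ belongs to }L.\tag{10}$$

After equal forms are collected, each circuit meeting several groups gives a relation in the sense of Lemma 4.1. By connectedness, every form from $T$ occurs in such a relation. The form from $R$ vanishes on $\Sigma$ only where some form from $T$ does.

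Suppose all these circuits give the same relation $(\ell;\ell_1,\dots,\ell_q)$. By Lemma 4.1(a), these are the only forms. By (10), $\sum_ac_a\operatorname{div}\ell_a=0$. So the sums of $c$ over the groups are $\theta(-1,\alpha_1,\dots,\alpha_q)$ for some $\theta$. A nonconstant $u\in N_c$ is constant on each group, and its value on the group $S$ of $\ell$ is the $\alpha$-average of the other values. Thus $0=Q_c(u)$ is $\theta$ times a positive variance, and $\theta=0$. But $\mathbf 1_S$ violates this averaging identity, so $\mathbf 1_S\notin L$. This contradicts (9).

Hence there are two different relations, and $\Sigma$ is a conic. By (2), each relation gives $\ell=0$ or $\ell^2=\ell_1\ell_2$ at every point of $X\cap\Lambda_c$. So $Z$ is open in a quadric of rank three. As $Z$ contains no nonradial segment, $k=1$.

Now $F_c$ has dimension three. It is not contained in $X$, because it has positive points that are not extreme. Lemma 2.1 gives $m=1$, and shows that the relative boundary of $F_c$ lies in $X$. A point of that boundary off the conic would lie on two distinct lines $\ell$, which leaves at most one ray. Consequently, the boundary of $F_c$ is the cone over the entire real conic.

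*Step 3: The splitting.* Let $M_1,\dots,M_r$ be the points of $\Sigma$ where some $\ell_a$ vanishes. They are real. Put $\omega_i(a)=\operatorname{ord}_{M_i}\ell_a$, so that $\omega_i\in L$ by (10). Parametrize the conic, with $\mathbf 1$ at $(s,t)=(1,0)$. Then
$$\ell_a=\prod_i(s+y_it)^{\omega_i(a)}$$
for distinct real numbers $y_i$, and $u=\sum y_i\omega_i$ belongs to $N_c$.

The groups are the sets $A_i=\{\omega_i=2\}$, all nonempty, and some of the sets $A_{ij}=\{\omega_i=\omega_j=1\}$. The form of $A_{ij}$ changes sign on $F_c$, so its points are odd. Each $a\in A_{ij}$ is a convex combination of even points. Hence
$$a=\tfrac12(\beta_{a,i}+\beta_{a,j}),\qquad\beta_{a,i}\in\operatorname{conv}A_i,\quad\beta_{a,j}\in\operatorname{conv}A_j.$$
It follows that $\bar L=\operatorname{span}\{\omega_i\}$ is the space of affine functions constant on groups. It contains $N_{c''}$ for all $c''\in\Gamma$ near $c$. We claim that
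$$c'\in W,\quad c'u\perp\bar L\quad\Longrightarrow\quad c'u\in W.\tag{11}$$
Indeed, $c'(u^2)=0$, so $c'\in\Gamma_c$. Extend $u$ to a smooth section $u(c'')\in N_{c''}$, and differentiate $c''u(c'')\in W$ in the direction $c'$. This gives $c'u+c\dot u\in W$ with $\dot u\in\bar L$. Pairing with $\dot u$ gives $Q_c(\dot u)=0$. So $c\dot u\in W$, and (11) follows.

If $c'\in W$ is supported on $\bigcup A_i$, its sum over each $A_i$ is zero. By (11), $c'u,c'u^2,\dots$ all lie in $W$. As $u$ takes the distinct values $2y_i$ on the $A_i$, each $c'\mathbf 1_{A_i}$ lies in $W$. Thus the $A_i$ are skew.

Regard each point of $A_{ij}$ as an edge joining $i$ and $j$ in a multigraph $G$. This multigraph is connected because $T$ is. The edges are not vertices of $\operatorname{conv}B$, and their coefficients in an element of $W$ can be prescribed arbitrarily. Given an oriented cycle, choose $c'\in W$ with $c'_a=1/(y_j-y_i)$ on each edge traversed from $i$ to $j$, and $c'_a=0$ on the other edges. Then $c'u\perp\bar L$, so $c'(u-2y_i\mathbf 1)\in W$ by (11).

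Pair this vector with the affine functions that vanish on all $A_j$, $j\ne i$. We obtain $\beta_{a,i}=\beta_{a',i}$ for the two edges $a,a'$ of the cycle at $i$. In particular, $G$ has no parallel edges.

Since $cu\in W$, the sum of $c_a(y_j-y_i)$ over the edges $a=ij$ at any vertex $i$ is zero. By (9), every $c_a$ here is nonzero. So $G$ has no vertex of degree one, and it contains a 2-connected block. Two adjacent edges of the block lie on a common cycle. Hence $\beta_{a,i}=\beta_i$ is independent of the edge $a$ of the block. Merge into each $A_i$ the groups hanging from the block at $i$. This gives all of Definition 3.2 except the parity condition.

*Step 4: Parity.* Number a cycle of the block so that its edges are $a_j=(\beta_j+\beta_{j+1})/2$, $j=1,\dots,l$, with indices modulo $l\ge3$. Let $\nu_j$ be a probability vector on even points with barycenter $\beta_j$. Put $\theta_l=-1$ and $\theta_j=l-1$ for $j<l$, and define
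$$c^\circ=\sum_j\theta_j(\nu_j+\nu_{j+1}-2\delta_{a_j})\in W.$$
For $v\in L$, with $v_j=v(\beta_j)$,
$$Q_{c^\circ}(v)=\sum_j(\theta_{j-1}+\theta_j)\big(\nu_j(v^2)-v_j^2\big)+\tfrac12\sum_j\theta_j(v_j-v_{j+1})^2\ge0,$$
by the Cauchy–Schwarz inequality. So $c^\circ\in W_+\subset K^*$. It is supported in one component, and its coefficient at $a_l$ is $2$.

Passing through $M_i$ on the conic changes exactly the signs of the edges at $i$. So each such change is a sign vector. If the cycle were not a parity relation, some sign vector would be negative on an odd number of its edges. Multiplying by these changes, we could make it negative on $a_l$ and positive on the rest of the cycle. The value of $c^\circ$ there would be $-4$, a contradiction. This proves (b). $\square$

**Theorem 4.1** *(Characterization of the S-Lemma) Let $A\subset\mathbb Z^n_+$ be a support with even vertices. For $m\ge2$, $A$ has $(S_m)$ if and only if it satisfies $(C_m)$. For $m=1$, the following statements are equivalent:*

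(i) *$A$ has $(S_1)$.*

(ii) *Every maximal sequence of reductions of $A$ ends in a support satisfying $(C_1)$.*

(iii) *Some sequence of reductions of $A$ ends in a support satisfying $(C_1)$.*

*Proof.* Sufficiency is given by Lemma 3.1 and Theorem 3.1, and (ii) ⇒ (iii) is clear. Since $(S_m)$ passes to subsets, it remains to prove $(C_m)$ when $A$ has $(S_m)$ and either $m\ge2$ or no component of $A$ splits.

Under these assumptions, Proposition 4.1(a) holds for every rigid subset of $A$. Otherwise (b) holds for one of them, so $m=1$, and some component $B$ of $A$ has an element of $W_+$ that is positive at an odd point. Circuit vectors are nonpositive at odd points. Hence (a) fails for $B$, and $B$ splits, a contradiction.

We shall prove $(C_0)$. Then $K=K_0$, and Lemmas 2.1 and 3.1 give $(C_m)$. So let $T$ be saturated and let $\kappa(h)=1$. Then $T$ is connected. A saturated singleton is a vertex, so assume $|T|\ge2$.

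*The function $h$ is affine.* By (a), $c(h)\ge0$ on $W_+(T)$. The sum of the tight circuit vectors is an interior point of this cone at which $c(h)=0$. So $h\in W^\perp=L$.

*The set $T$ is a face.* Otherwise, by saturation, the smallest face containing $T$ has an even point outside $T$. The barycenter of $T$ is a strictly positive convex combination of the even points of that face. So there is a rigid set $T\cup R\subset A$ with $R\ne\emptyset$. By Lemma 4.2 and (a), some circuit vector in $T\cup R$ is positive at a point of $R$. Its restriction to $R$ is a positive multiple of $\mu$, so its center $a$ lies in $T$. This contradicts $E_a\subset T$.

*No connected subset of $A$ contains a nonempty parity relation.* Suppose $B$ is a counterexample with the fewest odd points. Join two odd points if they are linked by a chain of circuits in $B$ whose other centers are even. This graph is connected and has at least two nodes, so it has two nodes $a_1,a_2$ that are not cut vertices. For each $i$, the odd points other than $a_i$ lie in a connected subset of $B\setminus\{a_i\}$, and are therefore independent modulo $2$. Thus $B$ has exactly one nonempty parity relation, and it contains both $a_1$ and $a_2$.

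Let $c^1$ be the sum of the circuit vectors in $B$ centered at $a_1$ or $a_2$, and let $c^0$ be the sum of the others. Put $F=K(B)\cap(c^0)^\perp$. A point $x\in F\cap X$ is constant on each circuit used in $c^0$. If $x_{a_1}x_{a_2}\ne0$, then (2) and connectedness make all its other coordinates positive. The parity relation then gives $x_{a_1}x_{a_2}>0$.

By (3), the image of $F$ under $p\mapsto(p_{a_1},p_{a_2})$ is a convex cone that misses the open second and fourth quadrants. It contains $(1,1)$. It also contains $(-1,-1)$, since changing exactly these two signs gives a sign vector. Hence the image is the diagonal line.

Let $D$ be spanned by the differences $\delta_b-\delta_{b'}$ within circuits used in $c^0$. Then $L_0=L\cap D^\perp$ is the kernel of $Q_{c^0}$. For $u\in L_0$ we have $e^u\in F$, so $u_{a_1}=u_{a_2}$. Therefore $\delta_{a_1}-\delta_{a_2}\in L_0^\perp=W+D$. This gives $c\in W$ with $c_{a_1}=1$ and $Q_c=0$ on $L_0$.

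For small $\epsilon>0$ and then large $M$, Finsler's lemma shows that $c+\epsilon c^1+Mc^0$ is definite. It is positive at the odd point $a_1$, contradicting (a). $\square$

We now give three special cases. The first requires no assumption on the vertices.

**Corollary 4.1** *Let $A\subset\mathbb Z^n_+$ be any support and let $m\ge1$. Property $(S_m)$, with $\mathbb R^n$ replaced throughout by $\mathbb R^n_+$, holds for $A$ if and only if $2A$ satisfies $(C_m)$.*

*Proof.* Substitute $x_i=y_i^2$. The support $2A$ has no odd points, so it admits no reduction. $\square$

**Corollary 4.2** *Let $A=\{v_0,\dots,v_n\}\cup O$, where $v_0=0$, each $v_i$ with $i\ge1$ is a positive even multiple of the $i$th unit vector, and $O$ consists of odd points of the simplex $\operatorname{conv}\{v_0,\dots,v_n\}$. For $a\in O$, let $V_a$ be the set of indices of its positive barycentric coordinates. Then $(C_m)$ holds if and only if*

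(a) *$O$ is linearly independent modulo $2$, and*

(b) *each $V_a$ meets at least $m+1$ components of the hypergraph on $\{0,\dots,n\}$ with edges $V_b$, $b\in O\setminus\{a\}$.*

*These conditions therefore characterize $(S_m)$ for $m\ge2$. After a maximal sequence of reductions, they characterize $(S_1)$.*

*Proof.* The saturated sets are the faces, and each $a\in O$ is the center of exactly one circuit. A circuit-convex $h$ is affine exactly when all circuits are tight. If the circuit at $a$ is not tight, then $\kappa(h)$ exceeds the number of components in (b) by at least one. The excess is exactly one for $h=-\delta_a$ on the component of $a$. Finally, $h=0$ tests independence within each component, and different components involve disjoint variables. $\square$

**Corollary 4.3** *If $A$ consists only of even vertices, then $(S_m)$ holds if and only if every set of at most $m+1$ of its points is the vertex set of a simplex face.*

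*Proof.* There are no circuits. So every nonempty $T$ is saturated, and $\kappa(h)=|T|$ for every $h$. $\square$

The vertices $2(t,t^2,\dots,t^{2m+2})$, $t=1,\dots,N$, of a cyclic polytope satisfy this condition for every $N$.

**Example 4.1**

(a) The monomials $1,x_1^4,\dots,x_6^4$, together with
$$x_1x_2x_3x_4,\qquad x_3x_4x_5x_6,\qquad x_1x_2x_5x_6,$$
have $(S_1)$ but not $(S_2)$. The last three are the cross terms of a triangle and form a parity relation. After one is deleted, Corollary 4.2 applies.

(b) The monomials $1,x^4,y^4,z^4,xy,yz,zx$ do not have $(S_1)$. The last three again form a parity relation. Their circuits all contain the origin, so they cannot be the cross terms of a splitting.

(c) Let $d\ge2$ be even. Take $1$, the $d$th powers of all variables $x_i,y_i,z_j$, and one monomial $x_iy_iz^{b_i}$ for each $i$, with arbitrary $|b_i|\le d-2$ and $d\ge4$. By Corollary 4.2, this support has $(S_2)$.

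## 5 Regularized S-Lemma and Duality

In this section we remove the Slater condition and describe the Lagrangian dual. Recall that $\psi$ is the sum of the vertex monomials. For the quadratic support $\psi=1+\|x\|^2$, and the next result with $m=1$ recovers the regularized S-lemma of [12].

**Theorem 5.1** *(Regularized S-Lemma) Let $A$ have even vertices, and suppose $\mathbb R[A]$ contains $1$ and a positive power of each variable. Then the following statements are equivalent:*

(i) *$A$ has $(S_m)$.*

(ii) *For all $f,g_1,\dots,g_m\in\mathbb R[A]$ with $[g\le0]\ne\emptyset$,*
$$[g(x)\le0\Longrightarrow f(x)\ge0]\iff(\forall\epsilon>0)(\exists\lambda\in\mathbb R^m_+)(\forall x\in\mathbb R^n)\ f(x)+\sum_i\lambda_ig_i(x)+\epsilon\psi(x)\ge0.$$

*Proof.* [(ii) ⇒ (i)] Evaluation at a Slater point bounds the multipliers as $\epsilon\to0$. Pass to a convergent subsequence.

[(i) ⇒ (ii)] Only the forward implication needs proof, and we may assume that the Slater condition fails. By (3) and separation, $\sum\mu_ig_i\in K^*$ for some nonzero $\mu\ge0$. Let $F$ be the face of $K$ on which this sum vanishes. It contains $K\cap[g\le0]$. The map $p\mapsto(p_0,f(p),g(p))$ has rank at most $m+1$ on $\operatorname{span}F$.

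Suppose $p\in K\cap[g\le0]$ and $f(p)<0$. By adding a small multiple of $(\bar x^a)_{a\in A}$, with $\bar x$ feasible, we may assume $p_0>0$. By (3), we may also assume $p\in X$. Since a power of each variable is present, $p=p_0(x^a)_{a\in A}$ for some $x\in\mathbb R^n$. Then $g(x)\le0$ and $f(x)<0$, a contradiction.

Thus $f\ge0$ on $K\cap[g\le0]$, so $f$ lies in the closure of $K^*-\operatorname{cone}\{g_1,\dots,g_m\}$. As $\psi$ is interior to $K^*$, the polynomial $f+\epsilon\psi$ lies in this cone itself. $\square$

An S-lemma reduces a constrained problem to the global nonnegativity of a Lagrangian, which is itself hard to describe in higher degree. The classification shows that this difficulty does not arise for the supports considered here.

**Theorem 5.2** *Let $A$ have even vertices and property $(S_m)$. Then the cone $K^*$ of nonnegative polynomials in $\mathbb R[A]$ is semidefinite representable. For $m\ge2$ it is second-order cone representable. If $0\in A$, and $f,g_1,\dots,g_m\in\mathbb R[A]$ satisfy the Slater condition, then*
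$$\inf\{f(x):g(x)\le0\}=\sup\Big\{\gamma:f-\gamma+\sum_i\lambda_ig_i\in K^*,\ \lambda\in\mathbb R^m_+\Big\},$$
*and the supremum is attained when it is finite.*

*Proof.* Weighted geometric means with rational weights are second-order cone representable [2], so $K_0$ is. For $m\ge2$, Theorem 4.1 and Lemma 3.1 give $K=K_0$.

For $m=1$, use induction on the number of reductions, with the notation of Theorem 3.1. For $j\ne i$, fix $p_j^0\in K(A_j)$ with $\Phi_j(p_j^0)=1$. By (5) for $B'$, a pair $(p_i,y)$ with $y\ge0$ belongs to $H_i$ exactly when $K(B')$ contains the point with parts $p_i$ and $yp_j^0$, $j\ne i$, and with all cross terms equal to $y$. So each $H_i$ is semidefinite representable, and by (5) so is $K(B)$. Products and duals preserve both kinds of representability.

The duality formula follows by applying (1) to $f-\gamma$. $\square$

## References

[1] C. J. Argue, F. Kılınç-Karzan and A. L. Wang, *Necessary and sufficient conditions for rank-one-generated cones*, Mathematics of Operations Research **48** (2023), 100–126.

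[2] A. Ben-Tal and A. Nemirovski, *Lectures on Modern Convex Optimization*, SIAM, Philadelphia, 2001.

[3] G. Blekherman, G. G. Smith and M. Velasco, *Sums of squares and varieties of minimal degree*, Journal of the American Mathematical Society **29** (2016), 893–913.

[4] V. Chandrasekaran, T. Duff, J. I. Rodriguez and K. Shu, *Lagrangian dual sections: A topological perspective on hidden convexity*, arXiv:2510.06112.

[5] V. Chandrasekaran and P. Shah, *Relative entropy relaxations for signomial optimization*, SIAM Journal on Optimization **26** (2016), 1147–1173.

[6] M. De Lara and J.-B. Hiriart-Urruty, *A fresh geometrical look at the general S-procedure*, arXiv:2102.05886.

[7] L. E. Dubins, *On extreme points of convex sets*, Journal of Mathematical Analysis and Applications **5** (1962), 237–244.

[8] J. Forsgård and T. de Wolff, *The algebraic boundary of the sonc-cone*, SIAM Journal on Applied Algebra and Geometry **6** (2022), 468–502.

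[9] W. Fulton, *Introduction to Toric Varieties*, Princeton University Press, Princeton, 1993.

[10] S. Hu, G. Li and L. Qi, *A tensor analogy of Yuan's theorem of the alternative and polynomial optimization with sign structure*, Journal of Optimization Theory and Applications **168** (2016), 446–474.

[11] S. Iliman and T. de Wolff, *Amoebas, nonnegative polynomials and sums of squares supported on circuits*, Research in the Mathematical Sciences **3** (2016), Article 9.

[12] V. Jeyakumar, N. Q. Huy and G. Y. Li, *Necessary and sufficient conditions for S-lemma and nonconvex quadratic optimization*, Optimization and Engineering **10** (2009), 491–503.

[13] M. M. Kapranov, *A characterization of A-discriminantal hypersurfaces in terms of the logarithmic Gauss map*, Mathematische Annalen **290** (1991), 277–285.

[14] L. Katthän, H. Naumann and T. Theobald, *A unified framework of SAGE and SONC polynomials and its duality theory*, Mathematics of Computation **90** (2021), 1297–1322.

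[15] N. H. Kuiper, *Minimal total absolute curvature for immersions*, Inventiones Mathematicae **10** (1970), 209–238.

[16] R. Murray, V. Chandrasekaran and A. Wierman, *Newton polytopes and relative entropy optimization*, Foundations of Computational Mathematics **21** (2021), 1703–1737.

[17] G. Pataki, *On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues*, Mathematics of Operations Research **23** (1998), 339–358.

[18] A. Peregudin, *Sharp quadratic majorants of weighted power means of quadratic forms*, arXiv:2609.39921.

[19] I. Pólik and T. Terlaky, *A survey of the S-lemma*, SIAM Review **49** (2007), 371–418.

[20] B. Reznick, *Forms derived from the arithmetic-geometric inequality*, Mathematische Annalen **283** (1989), 431–464.

[21] M. Yang, S. Wang and Y. Xia, *Toward nonquadratic S-lemma: New theory and application in nonconvex optimization*, Journal of Optimization Theory and Applications **194** (2022), 353–363.
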